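# On the Optimal Conversion from Local Differential Privacy to Local Mutual-Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local differential privacy (LDP) curve $\delta(\epsilon)$ limits the mutual information between the input and the output of a mechanism. Ngo, Östman, and Graell i Amat bounded this leakage by $\int_0^\infty(1+e^{-\epsilon})\delta(\epsilon)\,d\epsilon$ nats. We show that the term $e^{-\epsilon}$ can be deleted and that the result is the best possible linear conversion rule. We then give an explicit nonlinear rule that is within half a bit of the optimal conversion for every curve. For an infinite-dimensional class of curves, we determine the optimal conversion exactly and construct a mechanism that attains it. This class contains the curve of the Gaussian mechanism whenever the client participates with probability at most $1/2$. For the plain Gaussian curve, the earlier rule is loose by a factor of two at high privacy and by an unbounded number of bits at low privacy. Our rule is asymptotically exact in both regimes.

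## I. Introduction

Clients that report data to an untrusted server usually randomize the data first. The resulting protection is most often expressed through local differential privacy (LDP) [2], [3]. A mechanism such as Gaussian noise addition satisfies $(\epsilon,\delta)$-LDP for a continuum of parameter pairs, so its guarantee is a whole curve $\delta(\epsilon)$ [4], [5]. Another measure of leakage is the largest mutual information between input and output [6]. In the local setting, a bound on this quantity is called context-independent local mutual-information privacy (CI-LMIP) [1].

Ngo, Östman, and Graell i Amat [1, Thm. 1] gave conversion rules in both directions. They proved that their rule from CI-LMIP to LDP is optimal. Their rule from LDP to CI-LMIP comes with no matching mechanism. Like the argument in [7], it bounds the mutual information by the Kullback–Leibler (KL) divergence between the outputs for two inputs.

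Other related bounds use a single pair $(\epsilon,\delta)$. For $\delta=0$, the extremal mechanisms were described in [8], and the largest mutual information under a uniform input was computed in [9]. For $\delta>0$, the mutual-information bounds in [6], [10] grow with the alphabet size or the input entropy, and the divergence bounds in [11] depend on the smallest output probability. An optimal conversion of a whole curve is known between Rényi privacy and $f$-differential privacy [12]. To our knowledge, [1] remains the best conversion from a general LDP curve to mutual information.

In this paper, we improve that rule for every nonzero curve and show that the new rule is within half a bit of optimal (Theorem 1). We also find the optimal rule exactly for a class of curves (Theorem 2).

The proofs draw on several known ideas. The average pairwise KL divergence exceeds the mutual information by the lautum information [13], a fact that underlies the capacity bound of [14]. Our main step is a lower bound on this excess through the Fourier transform of the privacy loss, a transform used for privacy accounting in [15]. Our mechanisms generalize unary encoding [16] and the two-level mechanisms of [8], [9]. The exact result uses Wiener–Hopf spectral factorization [17].

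*Notation.* Information is measured in nats, so values must be multiplied by $\log_2 e$ for comparison with [1]. We write $(x)_+=\max\{x,0\}$, $\iota_z$ for the unit mass at $z$, and $*$ for convolution. The standard normal distribution function is $\Phi$. The hockey-stick divergence is $\mathsf H_\gamma(P\|Q)=\sup_{\mathcal E}(P(\mathcal E)-\gamma Q(\mathcal E))$.

## II. Local Privacy Notions

A mechanism $M$ is a Markov kernel between arbitrary measurable spaces.

**Definition 1 (CI-LMIP [1]).** Let $\bar\mu_M=\sup_{P_X}I(X;M(X))$, where the supremum is over all input distributions. The mechanism $M$ satisfies $\mu$-CI-LMIP if $\bar\mu_M\le\mu$.

**Definition 2 (LDP [2], [3]).** Let $\bar\delta_M(\epsilon)=\sup_{x,x'}\mathsf H_{e^\epsilon}(P_{M(x)}\|P_{M(x')})$. The mechanism $M$ satisfies $(\epsilon,\delta)$-LDP if $\bar\delta_M(\epsilon)\le\delta$. It *obeys* a function $\delta(\cdot)$ if it satisfies $(\epsilon,\delta(\epsilon))$-LDP for every $\epsilon>0$.

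The optimal conversion rule is
$$\mu^\star(\delta)=\sup\{\bar\mu_M: M\text{ obeys }\delta\}.$$
Set
$$A=\int_0^\infty\delta(\epsilon)\,d\epsilon,\qquad B=\int_0^\infty e^{-\epsilon}\delta(\epsilon)\,d\epsilon .$$
In this notation, [1, Thm. 1(b)] states that
$$\mu^\star(\delta)\le A+B. \tag{1}$$
This is informative only when $A<\infty$, which we assume. It then suffices to consider functions of the following form.

**Definition 3 (LDP curve).** An LDP curve is an integrable function
$$\delta(\epsilon)=\int(e^t-e^\epsilon)_+\,\Lambda(dt),\qquad\epsilon\ge0, \tag{2}$$
where $\Lambda$ is a positive measure on $(0,\infty)$ such that $\eta=\int(1+e^t)\,\Lambda(dt)\le1$.

Indeed, every integrable function can be lowered to an LDP curve without changing the set of mechanisms that obey it (Lemma 1 in the Appendix). Equation (2) is the usual privacy-loss representation [15]. The measure $e^t\Lambda(dt)$ is the law of the privacy loss restricted to $(0,\infty)$, and $\eta$ is the probability that the loss is nonzero. Define
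$$a(t)=te^t-e^t+1,\qquad b(t)=e^t-1-t,\qquad c(t)=e^t-1 .$$
The functions $a$ and $b$ are the integrals of $(e^t-e^\epsilon)_+$ over $\epsilon>0$ with weights $1$ and $e^{-\epsilon}$. Hence $a>b>0$ on $(0,\infty)$, and
$$A=\int a\,d\Lambda,\qquad B=\int b\,d\Lambda,\qquad\delta(0)=\int c\,d\Lambda<1 .$$

Our running example, as in [1], is the Gaussian mechanism $G(\mathbf x)=\mathbf x+\mathcal N(\mathbf 0,\sigma^2\mathsf I_d)$ on the ball $\|\mathbf x\|\le\sqrt d\,\Delta$. Its optimal curve is [18]
$$\bar\delta_G(\epsilon)=\mathbb E\big[(1-e^{\epsilon-Z})_+\big],\qquad Z\sim\mathcal N(m,2m),\qquad m=\frac{2d\Delta^2}{\sigma^2}.$$
Obeying this curve is the local version of $\sqrt{2m}$-Gaussian differential privacy [5]. Here $\Lambda(dt)=e^{-t}P_Z(dt)$ on $(0,\infty)$, $\eta=1$, and
$$A+B=m,\qquad A=(m-2)\,\Phi\big(\sqrt{m/2}\big)+\sqrt{m/\pi}\,e^{-m/4}+1 .$$

Our lower bounds use the following mechanisms. Let $S$ be a random variable. Given $S$, let $L_1,L_2,\dots$ be positive, independent and identically distributed (i.i.d.), and of mean one. Let $Q$ be the law of $(S,L_1,L_2,\dots)$. The associated *unary-encoding mechanism* maps an input $x\in\mathbb N$ to a sample from the law with density $L_x$ with respect to $Q$. In other words, it publishes a random score for every possible input, and the score of the true input is size-biased.

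## III. Relation Between LDP and CI-LMIP

### A. General Curves

For an LDP curve $\delta$, define
$$\mu^+(\delta)=\min_{\tau\ge0}\Big\{\tau-\ln(1+\tau)+\int(a-\tau b)_+\,d\Lambda\Big\}, \tag{3}$$
$$\mu^-(\delta)=\min_{\tau\ge0}\Big\{\tau-\ln(1+\tau)+\int(a-\tau c)_+\,d\Lambda\Big\}. \tag{4}$$
Both are convex problems in one variable.

**Theorem 1 (LDP vs. CI-LMIP, to within half a bit).** Let $\delta$ be a nonzero LDP curve.

(a) Every mechanism that obeys $\delta$ satisfies $\mu^+(\delta)$-CI-LMIP, and
$$\mu^+(\delta)<\int_0^\infty\delta(\epsilon)\,d\epsilon .$$
If $B\le1/2$, then $\mu^+(\delta)=A+B+\ln(1-B)$.

(b) There is a unary-encoding mechanism $M$ that obeys $\delta$ and has
$$\bar\mu_M=\mu^-(\delta)\ge A+\delta(0)+\ln(1-\delta(0)). \tag{5}$$

(c) Consequently $\mu^-(\delta)\le\mu^\star(\delta)\le\mu^+(\delta)$. The gap satisfies
$$\mu^+(\delta)-\mu^-(\delta)\le\int\frac{t\,a(t)}{c(t)}\,\Lambda(dt)\le\frac\eta3, \tag{6}$$
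which is less than $0.481$ bits.

*Proof:* See Appendix A. ∎

The theorem has the following consequences.

- The rule $\mu^\star(\delta)\le A$ is the best linear one. Suppose that $R\ge\mu^\star$ and $R(\theta\delta)=\theta R(\delta)$ for $0<\theta\le1$. By (5), $\theta R(\delta)\ge\theta A-O(\theta^2)$, so $R(\delta)\ge A$.

- The upper bound carries over to the centralized notion of [6]. Once all records but one are fixed, a differentially private mechanism is a local mechanism in the remaining record.

- For $(\epsilon_0,0)$-LDP, $\Lambda=\iota_{\epsilon_0}/(1+e^{\epsilon_0})$. Since $a\le c^2/2$, the minimum in (4) is at $\tau=a(\epsilon_0)/c(\epsilon_0)$, and
$$\mu^-(\delta)=\ln\frac{e^{\epsilon_0}-1}{\epsilon_0}+\frac{\epsilon_0}{e^{\epsilon_0}-1}-1 .$$
This is the large-alphabet value found in [9]. For this particular curve, the bound of [9] is sharper than $\mu^+$.

### B. The Gaussian Curve

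For the Gaussian curve, the rule (1) gives $m$. Theorem 1 identifies the true behavior at both ends of the noise range.

**Corollary 1.** We have $\mu^\star(\bar\delta_G)\ge m/2$ for all $m>0$, and
$$\mu^\star(\bar\delta_G)=\begin{cases}m/2+O(m^{3/2}),& m\to0,\\ m-\ln m-1+o(1),& m\to\infty.\end{cases}$$
The same two expansions hold for $\mu^+(\bar\delta_G)$.

*Proof:* See Appendix B. ∎

Table I lists some values. The Gaussian mechanism itself leaks at most $\frac d2\ln(1+\Delta^2/\sigma^2)\le m/4$, and [1, Fig. 2] shows a ratio of about four between (1) and this leakage when the noise is large. Theorem 1 removes a factor of two from that ratio. By Corollary 1, no rule that depends only on the curve can remove the remaining factor.

**Table I.** Bounds on $\mu^\star(\bar\delta_G)$ in nats for $d=\Delta=1$. The bounds from Theorem 1 are rounded up, and the last one uses $\tau=1$ in (3).

| $\sigma^2$ | Upper bound of [1] | Upper bound of Theorem 1 | Lower bound $m/2$ |
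|---|---|---|---|
| 100 | 0.02 | 0.0105 | 0.01 |
| 4 | 0.5 | 0.296 | 0.25 |
| 1 | 2 | 1.275 | 1 |

## IV. The Optimality of Unary Encoding

We now close the gap in Theorem 1 for a class of curves. Define the *spectrum* of an LDP curve as
$$F(\omega)=1-\eta+2\int e^{t/2}\cos(\omega t)\,\Lambda(dt). \tag{7}$$
It is the Fourier transform of a finite symmetric measure, so it determines $\Lambda$. We show in Appendix C that it can be computed directly from the curve:
$$F(\omega)=1-2\big(\omega^2+\tfrac14\big)\int_0^\infty e^{-\epsilon/2}\cos(\omega\epsilon)\,\delta(\epsilon)\,d\epsilon. \tag{8}$$

We call $\delta$ *factorable* if there are a constant $K>0$ and a positive measure $\xi$ on $(0,\infty)$ such that
$$F(\omega)=K\Big|1+\int e^{(1/2+i\omega)t}\,\xi(dt)\Big|^2,\qquad\int e^{t/2}\,\xi(dt)<1. \tag{9}$$
In that case $F$ is bounded away from zero, and we set
$$\Psi(\delta)=A+B+\frac1{4\pi}\int_{-\infty}^\infty\frac{\ln F(\omega)}{(\omega^2+\frac14)^2}\,d\omega,\qquad J=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{(\omega^2+\frac14)F(\omega)} .$$

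We call $\delta$ *regular* if $e^{t/2}\Lambda(dt)$ has a nonincreasing density $f$. For a smooth curve, $f(t)=e^{-t/2}(\delta''(t)-\delta'(t))$. Gaussian curves are regular, and so are curves that are positive mixtures of decaying exponentials.

**Theorem 2 (Exact conversion).** Let $\delta$ be a nonzero LDP curve.

(a) If $\delta$ is factorable, there is a unary-encoding mechanism $M$ with $\bar\delta_M=\delta$ and $\bar\mu_M=\Psi(\delta)$. If also $J\le2$, no mechanism that obeys $\delta$ leaks more, that is,
$$\mu^\star(\delta)=\Psi(\delta). \tag{10}$$

(b) If $\delta$ is regular and $\eta\le2/3$, then $\delta$ is factorable, and (10) holds if and only if $J\le2$.

(c) Equation (10) holds for every regular curve with $\eta\le1/3$.

*Proof:* See Appendix C. ∎

Small values of $\eta$ arise under partial participation. Suppose that a client runs a mechanism with optimal curve $\delta$ with probability $\theta$, and otherwise reports that it abstains. The resulting curve is $\theta\delta$, for which $\eta\le\theta$. Theorem 2 thus gives $\mu^\star(\theta\delta)$ for every regular $\delta$ and every $\theta\le1/3$. In the Gaussian case the range is larger.

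**Corollary 2.** For every $m>0$ and $0<\theta\le1/2$,
$$\mu^\star(\theta\bar\delta_G)=\theta m+\frac1{4\pi}\int_{-\infty}^\infty\frac{\ln\big(1-\theta+\theta e^{-m(\omega^2+1/4)}\big)}{(\omega^2+\frac14)^2}\,d\omega .$$

*Proof:* Here $f(t)=\theta(4\pi m)^{-1/2}e^{-m/4-t^2/(4m)}$ is nonincreasing and $\eta=\theta$. By (7), $F(\omega)=1-\theta+\theta e^{-m(\omega^2+1/4)}\ge1/2$. Hence $J\le2$, and Theorem 2(b) applies. ∎

## V. Conclusions

We determined the largest mutual-information leakage allowed by an LDP curve to within half a bit, and showed that the area under the curve is the best linear bound. For regular curves with a sufficiently small participation probability, we found the largest leakage exactly. We do not have a closed form for $\mu^\star$ on all curves. In particular, for the Gaussian curve with full participation, our bounds match only asymptotically.

## Appendix

The proofs rest on three lemmas. The first is a version of the known characterization of privacy curves [15].

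**Lemma 1.** For every integrable $\delta:(0,\infty)\to[0,\infty)$, there is an LDP curve $\delta^\circ\le\delta$ that is obeyed by exactly the same mechanisms.

*Proof:* For $\gamma>0$, let $h(\gamma)$ be the supremum of $\mathsf H_\gamma(P_{M(x)}\|P_{M(x')})$ over all $x,x'$ and all $M$ that obey $\delta$. Put $\delta^\circ(\epsilon)=h(e^\epsilon)$. Then $\delta^\circ\le\delta$, and the same mechanisms obey both functions.

The function $h$ is convex and nonincreasing, and it tends to zero because $\delta$ is integrable. Thus $h(\gamma)=\int_{(1,\infty)}(u-\gamma)_+\,h''(du)$ for $\gamma\ge1$. This is (2), with $\eta=h(1)-2h'(1+)$.

Taking complements of events gives $h(\gamma)=1-\gamma+\gamma h(1/\gamma)$, so $h'(1-)=-1+h(1)-h'(1+)$. The inequality $h'(1-)\le h'(1+)$ now reads $\eta\le1$. ∎

Call $(S,L,L')$ a *triple* if, given $S$, the variables $L$ and $L'$ are positive, i.i.d., and of mean one. Define
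$$\delta_L(\epsilon)=\mathbb E[(L-e^\epsilon L')_+].$$
This function has the form (2), with $\Lambda_L(\mathcal E)=\mathbb E[L';\,\ln(L/L')\in\mathcal E]$ for $\mathcal E\subset(0,\infty)$ and $\eta_L=\mathbb E[L;\,L\ne L']$. We write $A_L$, $B_L$, and $F_L$ for its other parameters.

Splitting according to the sign of $L-L'$ and using the symmetry between $L$ and $L'$, we get
$$F_L(\omega)=\mathbb E\big[L^{1/2+i\omega}(L')^{1/2-i\omega}\big]=\mathbb E\Big[\big|\mathbb E[L^{1/2+i\omega}\mid S]\big|^2\Big]. \tag{11}$$
In the same way, $\mathbb E[L\ln(L/L')]=\int t(e^t-1)\,\Lambda_L(dt)=A_L+B_L$. If $\mathbb E|\ln L|<\infty$, conditional independence gives $\mathbb E[L\ln L']=\mathbb E[\ln L]$, and therefore
$$\mathbb E[L\ln L]=A_L+B_L+\mathbb E[\ln L]. \tag{12}$$
The quantity $-\mathbb E[\ln L]\ge0$ plays the role of the lautum information [13]. Discarding it yields (1).

**Lemma 2.** (a) The unary-encoding mechanism $M$ built from a triple has $\bar\delta_M=\delta_L$ and $\bar\mu_M=\mathbb E[L\ln L]$.

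(b) For an LDP curve $\delta$, $\mu^\star(\delta)$ is the supremum of $\mathbb E[L\ln L]$ over the triples with $\delta_L\le\delta$, $S$ finite-valued, and $\ln L$ bounded.

*Proof:* (a) For $x\ne x'$,
$$\mathsf H_{e^\epsilon}(P_{M(x)}\|P_{M(x')})=\mathbb E_Q[(L_x-e^\epsilon L_{x'})_+]=\delta_L(\epsilon).$$
For every input distribution, $I(X;M(X))\le\sup_x\mathrm{KL}(P_{M(x)}\|Q)=\mathbb E[L\ln L]$. Now let $X$ be uniform on $\{1,\dots,n\}$ and put $\bar L_n=\frac1n\sum_{j\le n}L_j$. By symmetry,
$$I(X;M(X))=\mathbb E_Q\big[L_1\ln(L_1/\bar L_n)-L_1+\bar L_n\big].$$
The integrand is nonnegative, and $\bar L_n\to1$ almost surely by the strong law of large numbers applied given $S$. Fatou's lemma gives $\bar\mu_M\ge\mathbb E[L\ln L]$.

(b) By part (a), the supremum is at most $\mu^\star(\delta)$. For the converse, let $M$ obey $\delta$ and fix $P_X$. Mutual information is the supremum of its values under finite quantizations [19, Ch. 2]. It therefore suffices to treat $Y=q(M(X))$ with $q$ finite-valued. The channel $W(y|x)$ from $X$ to $Y$ also obeys $\delta$.

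Take independent variables $S\sim P_Y$ and $X_1,X_2\sim P_X$, and set
$$L=\frac{W(S|X_1)}{P_Y(S)},\qquad L'=\frac{W(S|X_2)}{P_Y(S)} .$$
This is a triple with $\mathbb E[L\ln L]=I(X;Y)$, and
$$\delta_L(\epsilon)=\mathbb E\big[\mathsf H_{e^\epsilon}\big(W(\cdot|X_1)\,\|\,W(\cdot|X_2)\big)\big]\le\delta(\epsilon).$$
The case $\epsilon=0$ follows by continuity. Clearly $L$ is bounded above. Averaging the LDP inequality over one input gives $P_Y(y)\le e^\epsilon W(y|x)+\delta(\epsilon)$. Choose $\epsilon$ so that $\delta(\epsilon)$ is smaller than every positive $P_Y(y)$. This shows that $L$ is bounded away from zero. ∎

Let $\Omega$ be a random variable with density $\frac1{4\pi}(\omega^2+\frac14)^{-2}$. We use the standard Fourier integrals
$$\mathbb E[e^{i\Omega z}]=\Big(1+\frac{|z|}2\Big)e^{-|z|/2},\qquad\frac1{2\pi}\int_{-\infty}^\infty\frac{\cos(\omega z)}{\omega^2+\frac14}\,d\omega=e^{-|z|/2}. \tag{13}$$
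The first one and (7) give, for every curve,
$$\mathbb E[F(\Omega)]=1-\eta+\int(2+t)\,\Lambda(dt)=1-B. \tag{14}$$

Let $\mathcal M$ be the set of finite signed measures $\rho$ on $\mathbb R$ whose support is bounded below and which satisfy $\int e^{z/2}|\rho|(dz)<\infty$. For $\rho\in\mathcal M$, put
$$\hat\rho(\omega)=\int e^{(1/2+i\omega)z}\rho(dz).$$
The set $\mathcal M$ is closed under convolution, and convolution multiplies these transforms. Finally, define
$$\psi(z)=\begin{cases}(2-z)e^z-2-z,&z<0,\\0,&z\ge0.\end{cases}$$
For $z<0$ we have $\psi'(z)=(1-z)e^z-1\le0$. Hence $\psi$ is nonincreasing and nonnegative.

**Lemma 3.** Every $\rho\in\mathcal M$ satisfies
$$2\,\mathrm{Re}\,\mathbb E[\hat\rho(\Omega)]=\int(2+z+\psi(z))\,\rho(dz). \tag{15}$$
If also $\rho(\mathbb R)=1$ and $\int\psi\,d\rho\ge0$, then
$$\int z\,\rho(dz)\le\mathbb E\big[|\hat\rho(\Omega)|^2\big]-1. \tag{16}$$

*Proof:* By (13) and Fubini's theorem, the left-hand side of (15) equals $\int(2+|z|)e^{(z-|z|)/2}\rho(dz)$. This integrand is $2+z+\psi(z)$. For (16), take expectations in $|\hat\rho(\Omega)|^2\ge2\,\mathrm{Re}\,\hat\rho(\Omega)-1$ and apply (15). ∎

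### A. Proof of Theorem 1

*1) Part (a):* Fix $\tau\ge0$ and a triple as in Lemma 2(b). Apply (16) to the conditional law of $\ln((1+\tau)L)$ given $S$, which is allowed because $\psi\ge0$. Averaging over $S$ and using (11) and (14), we obtain
$$\ln(1+\tau)+\mathbb E[\ln L]\le(1+\tau)(1-B_L)-1 .$$
Together with (12), this gives
$$\begin{aligned}\mathbb E[L\ln L]&\le\tau-\ln(1+\tau)+A_L-\tau B_L\\&\le\tau-\ln(1+\tau)+\int(a-\tau b)_+\,d\Lambda_L .\end{aligned} \tag{17}$$

We next replace $\Lambda_L$ by $\Lambda$. For $x\ge1$, let $u(x)=a(\ln x)-\tau b(\ln x)$. Then
$$u(1)=u'(1)=0,\qquad u''(x)=\frac{x-\tau}{x^2}.$$
If $\tau\le1$, then $u$ is convex and nonnegative. If $\tau>1$, then $u$ is negative on $(1,\tau]$ and convex on $[\tau,\infty)$. In both cases $(u)_+$ is convex, nonnegative, and zero at $1$. Hence $(u(x))_+=\int(x-e^\epsilon)_+\,\lambda(d\epsilon)$ for a positive measure $\lambda$ on $[0,\infty)$. By Tonelli's theorem,
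$$\int(a-\tau b)_+\,d\Lambda_L=\int\delta_L\,d\lambda\le\int\delta\,d\lambda=\int(a-\tau b)_+\,d\Lambda .$$
Substituting into (17) and using Lemma 2(b) proves $\mu^\star(\delta)\le\mu^+(\delta)$.

The objective in (3) is at least $\tau-\ln(1+\tau)+A-\tau B$, with equality for $\tau\le1$ because $a>b$. This expression equals $A$ at $\tau=0$ and has slope $-B<0$ there, so $\mu^+(\delta)<A$. Its minimum is $A+B+\ln(1-B)$, attained at $\tau=B/(1-B)$. This minimizer is at most $1$ when $B\le1/2$.

*2) Part (b):* Let $V(\tau)$ be the objective in (4). It is finite and convex, it tends to infinity with $\tau$, and $V'(0+)=-\delta(0)<0$. It thus has a minimizer $\tau>0$. The conditions $V'(\tau-)\le0\le V'(\tau+)$ read
$$\int_{\{a>\tau c\}}c\,d\Lambda\le\frac\tau{1+\tau}\le\int_{\{a\ge\tau c\}}c\,d\Lambda .$$
Let $\Lambda'$ be the restriction of $\Lambda$ to $\{a>\tau c\}$ plus a fraction of its restriction to $\{a=\tau c\}$. Choose the fraction so that $\int c\,d\Lambda'=\tau/(1+\tau)$.

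Let $S$ have the law $\frac{1+\tau}\tau c(t)\Lambda'(dt)$, and put $p(t)=\tau/c(t)$. Since $a(t)\le t\,c(t)\le c(t)^2$, we have $p\le a/c^2\le1$ on $\{a\ge\tau c\}$. Given $S=t$, let
$$L=\begin{cases}e^t/(1+\tau)&\text{with probability }p(t),\\1/(1+\tau)&\text{otherwise.}\end{cases}$$
Then $\mathbb E[L\mid S]=1$, and
$$\delta_L(\epsilon)=\int(1-p(t))\,(e^t-e^\epsilon)_+\,\Lambda'(dt)\le\delta(\epsilon).$$
Using $te^t=(a(t)-\tau c(t))+(1+\tau)c(t)$, we also find
$$\begin{aligned}\mathbb E[L\ln L]&=\int te^t\,\Lambda'(dt)-\ln(1+\tau)\\&=\int(a-\tau c)_+\,d\Lambda+\tau-\ln(1+\tau)=\mu^-(\delta).\end{aligned}$$
Lemma 2(a) provides the mechanism. Finally, dropping the positive part in (4) leaves $\tau-\ln(1+\tau)+A-\tau\delta(0)$. Its minimum over $\tau\ge0$ is the right-hand side of (5).

*3) Part (c):* Fix $t>0$ and note that $c-b=t$. Consider the difference $(a-\tau b)_+-(a-\tau c)_+$ as a function of $\tau$. It equals $\tau t$ for $\tau\le a/c$ and is nonincreasing afterwards. It is therefore at most $ta/c$, which proves the first inequality in (6).

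For the second, it suffices to show that $3t\,a(t)\le e^{2t}-1$ for $t\ge0$. After division by $e^t$, this becomes
$$h(t)=e^t-(3t+1)e^{-t}-3t^2+3t\ge0 .$$
We have
$$h''(t)=e^t-(3t-5)e^{-t}-6,\qquad h'''(t)=e^{-t}(e^{2t}+3t-8).$$
Thus $h''$ first decreases and then increases. Since $h''(0)=0$ and $h''(1)<0<h''(2)$, there is $t_1\in(1,2)$ such that $h$ is concave on $[0,t_1]$ and convex on $[t_1,\infty)$.

Direct evaluation gives $h(2.4)>0.19$ and $0<h'(2.4)<0.1$. The tangent at $2.4$ is therefore positive on $[1,\infty)$, so $h>0$ on $[t_1,\infty)$. Concavity and $h(0)=0$ give $h\ge0$ on $[0,t_1]$. ∎

### B. Proof of Corollary 1

Let $S$ be constant and $\ln L\sim\mathcal N(-m/2,m)$. By (11), $F_L(\omega)=e^{-m(\omega^2+1/4)}$, which is the spectrum of $\bar\delta_G$. Hence $\delta_L=\bar\delta_G$, and Lemma 2(a) gives $\mu^\star\ge\mathbb E[L\ln L]=m/2$.

As $m\to0$, the bound $\bar\delta_G(\epsilon)\le\mathbb E[(Z-\epsilon)_+]$ yields
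$$A-B\le\int_0^\infty\epsilon\,\mathbb E[(Z-\epsilon)_+]\,d\epsilon=\tfrac16\,\mathbb E[(Z)_+^3]=O(m^{3/2}).$$
Since $A+B=m$, we get $m/2\le\mu^\star\le\mu^+\le A=m/2+O(m^{3/2})$.

Now let $m\to\infty$. We have $a/c\le t$, $t^2e^{-t/2}\le3$ for $t>0$, and $\mathbb E[e^{-Z/2}]=e^{-m/4}$. By (6),
$$\mu^+-\mu^-\le\mathbb E[Z^2e^{-Z};Z>0]\le3e^{-m/4},$$
so it suffices to evaluate $\mu^-$. With $v=1+\tau$, the objective in (4) is
$$v-1-\ln v+\mathbb E\big[(Z-v+ve^{-Z})_+;\,Z>0\big].$$
The expectation is at least $\mathbb E[(Z-v)_+]\ge(m-v)_+$. For $m\ge1$, the objective is thus at least
$$\max\{v,m\}-1-\ln v\ge m-1-\ln m .$$
It is also at most
$$m-1-\ln v+\mathbb E[(v-Z)_+]+ve^{-m/4}.$$
For $v=m-m^{2/3}$, the Gaussian tail bound shows that this is $m-1-\ln m+o(1)$. ∎

### C. Proof of Theorem 2

We first verify (8). Let $s=\frac12+i\omega$ and $u(x)=1+x-x^s-x^{1-s}$, so that $1-F(\omega)=\int u(e^t)\,\Lambda(dt)$. We have $u(1)=u'(1)=0$ and
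$$u''(x)=2\big(\omega^2+\tfrac14\big)x^{-3/2}\cos(\omega\ln x).$$
Inserting $u(x)=\int_1^\infty(x-\gamma)_+u''(\gamma)\,d\gamma$ and using (2) gives (8).

For a factorable curve, define the bounded continuous function
$$w(\epsilon)=1+e^{-\epsilon}-\frac{e^{-\epsilon/2}}{2\pi}\int_{-\infty}^\infty\frac{\cos(\omega\epsilon)}{(\omega^2+\frac14)F(\omega)}\,d\omega .$$
Then $w(0)=2-J$. If $J\le2$, then $w(\epsilon)\ge(1-e^{-\epsilon/2})^2\ge0$ for all $\epsilon\ge0$. For any other LDP curve $\tilde\delta$, with parameters $\tilde A$, $\tilde B$, and $\tilde F$, equation (8) and Fubini's theorem give
$$\tilde A+\tilde B-A-B+\mathbb E\bigg[\frac{\tilde F(\Omega)}{F(\Omega)}\bigg]-1=\int_0^\infty w(\epsilon)\big(\tilde\delta(\epsilon)-\delta(\epsilon)\big)\,d\epsilon. \tag{18}$$

*1) Part (a), the mechanism:* Let $\alpha=\xi((0,\infty))<1$ and $\beta=\int e^t\,\xi(dt)$. Both sides of the identity in (9) are Fourier transforms of finite positive measures.

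- On the left, the measure is symmetric, has mass $1-\eta$ at zero, and equals $e^{t/2}\Lambda(dt)$ on $(0,\infty)$.
- On the right, it is $K$ times the convolution of $e^{t/2}(\iota_0+\xi)(dt)$ with its reflection.

The two measures coincide. Integrating $e^{t/2}$ against both gives $1=K(1+\alpha)(1+\beta)$. In particular, $\beta<\infty$.

Put $z_0=\ln\frac{1+\alpha}{1+\beta}$. Let $S$ be constant, and let $\ln L^\star$ have the law
$$\nu^\star=\frac{\iota_{z_0}*(\iota_0+\xi)}{1+\alpha}.$$
Then $\mathbb E[L^\star]=1$, $\mathbb E|\ln L^\star|<\infty$, and $|\hat\nu^\star|^2=K|1+\hat\xi|^2=F$. By (11), $\delta_{L^\star}=\delta$.

To compute $\mathbb E[\ln L^\star]$, consider
$$\ell=\sum_{n\ge1}\frac{(-1)^{n-1}}n\,\xi^{*n}.$$
This measure belongs to $\mathcal M$ because $\int e^{t/2}\xi(dt)<1$. It is carried by $(0,\infty)$, where $\psi=0$. Its total mass is $\ln(1+\alpha)$, and its first moment is $\int t\,\xi(dt)/(1+\alpha)$. Moreover, $2\,\mathrm{Re}\,\hat\ell=\ln|1+\hat\xi|^2$. By (15),
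$$\mathbb E[\ln F(\Omega)]=\ln K+2\ln(1+\alpha)+\frac{\int t\,\xi(dt)}{1+\alpha}=z_0+\frac{\int t\,\xi(dt)}{1+\alpha}=\mathbb E[\ln L^\star]. \tag{19}$$
By (12), $\mathbb E[L^\star\ln L^\star]=\Psi(\delta)$, and Lemma 2(a) provides the mechanism.

*2) Part (a), the upper bound:* Assume $J\le2$. The convolution inverse of $\nu^\star$ is
$$\chi=(1+\alpha)\,\iota_{-z_0}*\sum_{n\ge0}(-1)^n\xi^{*n}\in\mathcal M .$$
Since $\chi*\nu^\star=\iota_0$, the measure $\chi$ has total mass one and first moment $-\mathbb E[\ln L^\star]$, and $|\hat\chi|^2=1/F$.

Take a triple as in Lemma 2(b). Let $\nu$ be the conditional law of $\ln L$ given $S$, and let $\rho=\nu*\chi$. We can write $\rho=\rho_0*(\iota_0-\xi)$, where
$$\rho_0=(1+\alpha)\,\nu*\iota_{-z_0}*\sum_{n\ge0}\xi^{*2n}$$
is a positive measure. Because $\psi$ is nonincreasing and nonnegative,
$$\int\psi\,d\rho=\int\Big(\psi(z)-\int\psi(z+t)\,\xi(dt)\Big)\rho_0(dz)\ge(1-\alpha)\int\psi\,d\rho_0\ge0 .$$
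Hence (16) applies to the signed measure $\rho$ and gives
$$\int z\,\nu(dz)-\mathbb E[\ln L^\star]\le\mathbb E_\Omega\bigg[\frac{|\hat\nu(\Omega)|^2}{F(\Omega)}\bigg]-1 .$$
Averaging over $S$ and using (11) and (19), we get
$$\mathbb E[\ln L]\le\mathbb E[\ln F(\Omega)]+\mathbb E\bigg[\frac{F_L(\Omega)}{F(\Omega)}\bigg]-1 .$$
Combining this with (12) and (18) yields
$$\mathbb E[L\ln L]\le\Psi(\delta)+\int_0^\infty w(\epsilon)\big(\delta_L(\epsilon)-\delta(\epsilon)\big)\,d\epsilon\le\Psi(\delta),$$
since $w\ge0$ and $\delta_L\le\delta$. Lemma 2(b) now gives (10).

*3) Part (b):* Since $2e^{t/2}<1+e^t$ for $t>0$, we have $2\|f\|_1<\eta\le2(1-\eta)$. Thus
$$r=\frac{\|f\|_1}{1-\eta}<1 .$$
We prove a slightly stronger statement than factorability of $\delta$. Let $\tilde\delta$ be any curve with $e^{t/2}\tilde\Lambda(dt)=\tilde f(t)\,dt$ and $rf\le\tilde f\le f$. We claim that $\tilde\delta$ is factorable.

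Its parameter $\tilde\eta$ is at most $\eta$. Put $\varphi=f/(1-\tilde\eta)$ and $\tilde\varphi=\tilde f/(1-\tilde\eta)$, so that $\|\varphi\|_1\le r$. On the closed set $\mathcal G=\{g\in L^1(0,\infty):0\le g\le\varphi\}$, define
$$(Tg)(t)=\tilde\varphi(t)-\int_0^\infty g(t+s)g(s)\,ds .$$
Since $\varphi$ is nonincreasing, the integral lies between $0$ and $r\varphi(t)\le\tilde\varphi(t)$. Hence $T$ maps $\mathcal G$ into itself. For $g_1,g_2\in\mathcal G$ and $D=|g_1-g_2|$,
$$\|Tg_1-Tg_2\|_1\le\iint_{v>s>0}\big(D(v)\varphi(s)+\varphi(v)D(s)\big)\,ds\,dv=\|D\|_1\|\varphi\|_1\le r\|D\|_1 .$$
By the contraction principle, $T$ has a fixed point $g\in\mathcal G$. Expanding the square and using $Tg=g$, we obtain
$$\Big|1+\int_0^\infty g(t)e^{i\omega t}\,dt\Big|^2=1+2\int_0^\infty\tilde\varphi(t)\cos(\omega t)\,dt=\frac{\tilde F(\omega)}{1-\tilde\eta}.$$
Since $\|g\|_1\le r<1$, this is (9) with $\xi(dt)=e^{-t/2}g(t)\,dt$. The claim follows. In particular $\delta$ is factorable, and by part (a) the condition $J\le2$ implies (10).

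Suppose now that $J>2$. Then $w<0$ on some interval $[0,t_0]$ with $t_0>0$. Let
$$\delta^{0}(\epsilon)=\int_{(0,t_0)}(e^t-e^\epsilon)_+\,\Lambda(dt).$$
This function vanishes for $\epsilon\ge t_0$. It is not identically zero, because $f$ is nonincreasing and nonzero. By the claim, the curve $\delta_\zeta=\delta-\zeta\delta^{0}$ is factorable for $0\le\zeta\le1-r$.

The spectrum of $\delta_\zeta$ is affine in $\zeta$ with a bounded slope, and $F$ is bounded away from zero. We may therefore differentiate under the integral sign, and (18) gives
$$\frac d{d\zeta}\Psi(\delta_\zeta)\Big|_{\zeta=0}=-\int_0^{t_0}w(\epsilon)\,\delta^{0}(\epsilon)\,d\epsilon>0 .$$
For small $\zeta>0$, part (a) then yields $\mu^\star(\delta)\ge\mu^\star(\delta_\zeta)\ge\Psi(\delta_\zeta)>\Psi(\delta)$. Thus (10) fails.

*4) Part (c):* Write $F=1-\eta+y$, where $y(\omega)=2\int e^{t/2}\cos(\omega t)\,\Lambda(dt)$. Since $|y|\le\eta\le1/3$,
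$$\frac1F=\frac{1-\eta-y}{(1-\eta)^2-y^2}\le\frac{1-\eta-y}{1-2\eta}.$$
By (13), the mean of $y$ under the probability density $\frac1{2\pi}(\omega^2+\frac14)^{-1}$ is $2\Lambda((0,\infty))\ge0$. Hence $J\le(1-\eta)/(1-2\eta)\le2$, and part (b) applies. ∎

## References

[1] K.-H. Ngo, J. Östman, and A. Graell i Amat, "On local mutual-information privacy," in *Proc. IEEE Inf. Theory Workshop*, 2024, pp. 31–36, arXiv:2405.07596.

[2] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, no. 3, pp. 793–826, 2011.

[3] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and statistical minimax rates," in *Proc. IEEE FOCS*, 2013, pp. 429–438.

[4] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," in *Proc. NeurIPS*, 2018.

[5] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, vol. 84, no. 1, pp. 3–37, 2022.

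[6] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," in *Proc. ACM CCS*, 2016, pp. 43–54.

[7] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016, pp. 635–658.

[8] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, no. 17, pp. 1–51, 2016.

[9] S. Wang, L. Huang, P. Wang, Y. Nie, H. Xu, W. Yang, X.-Y. Li, and C. Qiao, "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

[10] S. Asoodeh, M. Aliakbarpour, and F. P. Calmon, "Local differential privacy is equivalent to contraction of $E_\gamma$-divergence," arXiv:2102.01258, 2021.

[11] T. Nuradha, I. George, and C. Hirche, "Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms," arXiv:2601.16845, 2026.

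[12] A. Riess, J. F. Gomez, F. P. Calmon, J. A. Schnabel, and G. Kaissis, "Optimal conversion from Rényi differential privacy to $f$-differential privacy," arXiv:2602.04562, 2026.

[13] D. P. Palomar and S. Verdú, "Lautum information," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, pp. 964–975, 2008.

[14] G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari, and U. Mitra, "Capacity of diffusion-based molecular communication networks over LTI-Poisson channels," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 1, no. 2, pp. 188–201, 2015.

[15] Y. Zhu, J. Dong, and Y.-X. Wang, "Optimal accounting of differential privacy via characteristic function," in *Proc. AISTATS*, 2022.

[16] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. ACM CCS*, 2014, pp. 1054–1067.

[17] M. G. Krein, "Integral equations on a half-line with kernel depending upon the difference of the arguments," *Amer. Math. Soc. Transl. (2)*, vol. 22, pp. 163–288, 1962.

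[18] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *Proc. ICML*, 2018, pp. 394–403.

[19] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.
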